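# The Traveling Deliveryman Problem in Planar and Doubling Metrics: Compact Relaxations and Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Traveling Deliveryman Problem (TDP) is the case of the Time Dependent Traveling Salesman Problem (TDTSP) in which each distance is multiplied by the number of stops still to be made. We prove that, for every $\varepsilon>0$, a fixed level of the Sherali–Adams hierarchy over the Picard–Queyranne formulation has integrality gap at most $1+\varepsilon$ for the TDP in planar graph metrics and in metrics of bounded doubling dimension. This covers Euclidean instances of any fixed dimension. The linear program has polynomial size, and its constraints do not depend on the distances. The result extends to every nondecreasing multiplier $f(u)$ of the number $u$ of unvisited cities such that $f(u)/u^\nu$ is nonincreasing, for a fixed $\nu$. We also obtain a polynomial-time approximation scheme for these instances. The level needed is a very large function of $\varepsilon$.

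## 1 Introduction

In the TDTSP, the cost of moving between two cities varies with the position of the move in the tour. Picard and Queyranne [19] modeled it as a flow in a layered graph; we call their formulation PQ. Abeledo, Fukasawa, Pessoa and Uchoa [1] strengthened PQ with facet-defining cuts and obtained an average root gap of 0.6% on TDP instances from the TSPLIB, many of them geometric. This raises the question of whether a tractable strengthening of PQ can *guarantee* so small a gap on geometric instances.

We show that one can. A linear program of size $n^{O(k)}$, determined by $n$ and $k$ alone, has gap at most $1+\varepsilon$ in planar and doubling metrics, with $k$ independent of $n$. It need not be given an embedding or a decomposition of the metric. The result bears on three questions:

- **Bounds for the TDP.** PQ alone has gap $\Omega(\sqrt n)$ in the Euclidean plane, even when short cycles are eliminated (Section 2). For general metrics, Chakrabarty and Swamy [7] proved a gap of at most 10.78 for a relaxation indexed by travel time, and Post and Swamy [20] proved 3.03 for a configuration relaxation. We know of no earlier compact relaxation with distance-independent constraints whose gap for the Euclidean TDP tends to 1.
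- **Approximation schemes.** Arora and Karakostas [3] gave quasi-polynomial schemes for the TDP. Sitters [24] gave polynomial ones for weighted trees and the Euclidean plane; planar graphs were also announced in the conference version. We obtain a polynomial scheme for planar and doubling metrics and a whole family of position weights. For doubling metrics we know of no earlier one.
- **PQ as a formulation of the TSP.** It was suggested in [1] that strengthening PQ could beat the usual TSP relaxations. Constant weights are a special case of our theorem, whereas the subtour relaxation has gap at least $4/3$ in the Euclidean plane [15]. Some restriction on the metric is necessary, since no formulation of subexponential size approximates the general metric TSP within 1.0088 [18].

We build on several known ideas. Spanners followed by contraction come from Rao and Smith [21] and Klein [16, 17]. The division of a tour into phases separated by returns to the depot is due to Sitters [24]. Conditioning a lifted solution on a random sample was used for dense problems in [11].

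Time dependence raises three further difficulties. An initial part of a fractional tour passes through rarely visited cities that no short graph can span. Different parts of the tour compete for the same cities. Finally, the number of cities served by each part must be nearly right in one solution, and not just on average. Lemmas 5, 7 and 9 deal with these in turn.

Section 2 defines the relaxation and states the main theorem. Section 3 reduces the metrics to graphs with a recursive structure. Sections 4 and 5 round fractional solutions on those graphs. Section 6 completes the proof, and Section 7 derives the algorithm. Two structural lemmas are proved in the Appendix.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the cities, $0$ the depot, and $d$ a symmetric metric on $N_0=N\cup\{0\}$. Several cities may occupy the same point. The metric is *planar* if it is the shortest-path metric on some of the vertices of an edge-weighted planar graph. It has *doubling dimension* at most $\kappa$ if every ball is covered by $2^\kappa$ balls of half its radius. Throughout, $\mathcal M$ is either the class of planar metrics or the class of metrics of doubling dimension at most a fixed $\kappa$. Constants may depend on $\mathcal M$.

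The layered graph has node set $V=\{0,T\}\cup(N\times N)$. Node $(i,t)$ represents city $i$ in position $t$. Nodes $0$ and $T$ represent the depot in positions $0$ and $n+1$. The arcs of layer $t$ go from position $t$ to position $t+1$ and join different cities. The linear relaxation of PQ asks for a unit flow $x$ from $0$ to $T$ that passes through each city once in total.

**Definition 1** *A function $f:\{0,\dots,n\}\to\mathbb R_+$ is $\nu$-regular if it is nondecreasing, $f(1)>0$, and $f(u)/u^\nu$ is nonincreasing for $u\ge1$. It defines the arc costs $c^t_{i,j}=f(n-t)\,d(i,j)$ for $0\le t\le n$.*

The TDP as defined in [1] has $f(u)=u+1$, and the version that does not charge the return has $f(u)=u$. A vehicle of weight $a$ delivering unit loads has $f(u)=a+u$. All of these are 1-regular, as is $f\equiv1$.

PQ is weak for the TDP. Fix $h\ge2$ and put $h$ cities at each point of a square unit grid containing the depot. Choose a grid point uniformly at random and cycle through its cities for all $n$ positions. This flow is feasible, uses no cycle shorter than $h$, and costs $O(n^{3/2})$. Every tour costs $\Omega(n^2)$.

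**Definition 2** *For $k\ge2$, let $R_k(n)$ be the set of nonnegative vectors $y$, indexed by the sets $S\subseteq N\times N$ with $|S|\le k$, such that $y_\emptyset=1$, $y_S=0$ whenever two nodes of $S$ share a city or a position, and*

$$\sum_{t\in N}y_{S\cup\{(i,t)\}}=y_S\quad(i\in N),\qquad \sum_{i\in N}y_{S\cup\{(i,t)\}}=y_S\quad(t\in N) \tag{1}$$

*whenever $|S|<k$. The flow of $y$ is given by $x^t_{i,j}=y_{\{(i,t),(j,t+1)\}}$, $x^0_{0,j}=y_{\{(j,1)\}}$ and $x^n_{i,T}=y_{\{(i,n)\}}$.*

This flow is feasible for PQ. The system is the usual linearization hierarchy for assignment constraints [2, 23]. It is implied by $k$ rounds of the Sherali–Adams procedure on PQ, on writing the indicator of a node as the sum of its entering arcs. Let $LP_k$ be the minimum of $cx$ over $R_k(n)$, and let $OPT$ be the optimal tour cost.

**Theorem 1** *For all $\mathcal M$, $\nu\ge0$ and $\varepsilon>0$ there is $k$ such that*

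$$LP_k\le OPT\le(1+\varepsilon)LP_k$$

*for every $n$, every metric $d\in\mathcal M$ on $N_0$ and every $\nu$-regular $f$.*

The first inequality is clear. The second rests on conditioning. By (1), for any set of at most $k$ cities, the values $y_S$ form a probability distribution on the placements $S$ of those cities. These distributions agree on common subsets. The same holds for sets of positions.

To *pin* some cities or positions is to draw $S$ from this distribution and replace $y$ by the vector $y^S$ with entries $y^S_{S'}=y_{S\cup S'}/y_S$. Then $y^S\in R_{k-|S|}(n)$, its whole flow passes through each node of $S$, and $\mathbb E\,y^S=y$ on the remaining coordinates. Pinning two sets in succession is the same as pinning their union. Every argument below pins a bounded number of nodes, and $k$ is always taken large enough to allow this.

## 3 Graphs of Bounded Depth

Graphs other than the layered graph are undirected and may have loops and parallel edges. Their edges have nonnegative lengths, and $\ell(\cdot)$ denotes total length. A *block* is a maximal 2-connected subgraph, a bridge, a loop or an isolated vertex.

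Let $G$ be connected, and let $H$ be a connected union of blocks or a single vertex. All paths from a vertex $v$ to $H$ first meet $H$ at the same vertex, called the *gate* $g_H(v)$.

**Definition 3** *Let $\mathcal G_0$ be the class of graphs whose blocks have at most one edge. A graph is in $\mathcal G_{D+1}$ if each of its blocks is obtained from a member of $\mathcal G_D$ by identifying at most one pair of vertices.*

This is a variant of the deletion-depth studied in [8].

**Lemma 2** *The classes $\mathcal G_D$ increase with $D$ and are closed under minors. Members of $\mathcal G_D$ have treewidth at most $D+1$. If $G-e\in\mathcal G_D$ for an edge $e$, then $G\in\mathcal G_{D+1}$.*

**Proof** Use induction on $D$. Deletion and contraction of edges commute with identification of vertices, and a block of a minor is a minor of a block. One identification raises the treewidth by at most one. For the last claim, detaching one end of $e$ gives a member of $\mathcal G_D$, from which $G$ arises by one identification. ∎

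Write $\mathrm{mst}(Z)$ for the length of a minimum spanning tree of $Z$. The next two lemmas are proved in the Appendix.

**Lemma 3** *For every $\varepsilon>0$ there is $M$ with the following property. For every subset $Z$ of a metric in $\mathcal M$, there are a connected graph $G$ containing the points of $Z$ as vertices, and a set $F$ of its edges, such that*

$$d\le d_G\le(1+\varepsilon)d\ \text{ on }Z,\qquad \ell(G)\le M\,\mathrm{mst}(Z),\qquad \ell(F)\le\varepsilon\,\mathrm{mst}(Z),$$

*and $G/F$ has treewidth at most $M$.*

**Lemma 4** *For all $M$ and $\eta>0$ there is $D$ such that every connected graph $G$ of treewidth at most $M$ has an edge set $F$ with $\ell(F)\le\eta\,\ell(G)$ and $G/F\in\mathcal G_D$.*

Apply Lemma 3 with $\varepsilon/2$ and then Lemma 4 with $\eta=\varepsilon/(2M)$. This shows that in Lemma 3 we may also require $G/F\in\mathcal G_D$, with $D$ depending only on $\varepsilon$.

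## 4 Tracks and Demands

We now define an auxiliary problem that can be decomposed along Definition 3. A track records where a part of the fractional tour runs in a graph. It may be undefined at some nodes, which lets the flow use cities that are absent from the graph.

**Definition 4** *A track in $G$ is a map $p$ from a subset of $V$ containing $0$ and $T$ to the vertices of $G$, together with a pseudometric $\rho_p$ on all of $V$, such that $d_G(p(\alpha),p(\beta))\le\rho_p(\alpha,\beta)$ wherever $p$ is defined. Its length under $y$ is*

$$\lambda(p,y)=\sum_{\text{arcs }(\alpha,\beta)}x_{\alpha\beta}\,\rho_p(\alpha,\beta).$$

The *ends* of $p$ are $p(0)$ and $p(T)$. Since $x$ is a unit flow, $\lambda(p,y)$ is at least the distance between them.

**Definition 5** *An $r$-system $I$ on $G$ has at most $r$ colors, with weights $\omega_j\in[1,r]$, at most $r$ colored tracks, and finitely many demands. A demand $q$ has a location in $G$, a group of at most $r$ cities, a mass $\mu_q\ge0$, and a penalty $\Psi_q$. The penalty is a nonincreasing function on sets of colors, whose values differ by at most $\mu_q$.*

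Write $\mu=\sum_q\mu_q$ and $w(I)=\ell(G)+\mu$.

Draw a placement of the group of $q$ from $y$. A color *covers* $q$ if some track of that color maps a node of the placement to the location of $q$. Let $\Pi(I,y)$ be the sum over $q$ of the expected value of $\Psi_q$ on the set of covering colors. Let $\Lambda(I,y)$ be the sum of the track lengths, each multiplied by the weight of its color. The fractional value of the system is

$$\Phi(I,y)=\Lambda(I,y)+\Pi(I,y).$$

A *realization* assigns to each track a walk of the same color between its ends. Its cost is its weighted length plus, for each $q$, the value of $\Psi_q$ on the colors that visit the location of $q$. Let $\mathrm{opt}(I)$ be the least cost. We may assume that each walk uses each edge at most twice. If $\mu=0$, shortest paths give $\mathrm{opt}(I)\le\Phi(I,y)$, and we disregard that case.

We use four operations.

**Contracting.** A system on $G$ induces one on $G/F$, with the same $\Lambda$ and no larger expected penalties. A walk in $G/F$ can be lifted to $G$ so that it visits every preimage of its vertices, at extra length at most $2\ell(F)$. To do this, add the components of $F$ that it touches and correct the degree parities within each of them.

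**Cutting.** After pinning $S$, let $0=\alpha_0,\dots,\alpha_{h+1}=T$ be the nodes of $S\cup\{0,T\}$ at which $p$ is defined, in order of position. Their images are the *marks* of $p$. Let $\chi_i:V\to V$ send nodes no later than $\alpha_i$ to $\alpha_i$, send nodes no earlier than $\alpha_{i+1}$ to $\alpha_{i+1}$, and fix all others. The *segments* of $p$ are the tracks $p\circ\chi_i$, with pseudometrics $\rho_p(\chi_i\cdot,\chi_i\cdot)$. Under $y^S$ their lengths sum to that of $p$, and together they cover whatever $p$ covers.

**Sampling.** To sample $m$ demands, draw them independently with probabilities $\mu_q/\mu$ and pin their groups. Suppose that the tracks are then changed according to the outcome. A demand *loses a color* if, for a placement of its group drawn from $y^S$, that color covers it before the change but not after. The *loss* is the expected total mass of the demands that lose a color. It bounds the expected increase of $\Pi$.

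We estimate the loss by leaving one sample out. Draw $m+1$ samples, and call one *exposed* if it loses a color under the change determined by the other $m$. The samples and their placements are exchangeable, so

$$\text{loss}=\frac{\mu}{m+1}\,\mathbb E[\text{number of exposed samples}].\tag{2}$$

**Projecting.** The next lemma divides the length of a track among blocks, even though the track is only partly defined.

**Lemma 5** *For a track $p$ in a connected graph, there are pseudometrics $\rho_B$, one for each block $B$, such that $\sum_B\rho_B\le\rho_p$ and $g_B\circ p$ is a track in $B$ with pseudometric $\rho_B$.*

**Proof** By induction it suffices to divide the graph into two connected parts $H_+$ and $H_-$ that share one vertex $o$. Put $\sigma(\alpha)=\pm d_G(o,p(\alpha))$ when $p(\alpha)\in H_\pm$. This function is 1-Lipschitz for $\rho_p$. Extend it to a 1-Lipschitz function on $V$ by McShane's formula $\sigma(\alpha)=\min_\beta(\sigma(\beta)+\rho_p(\alpha,\beta))$. With $\sigma^+$ and $\sigma^-$ its positive and negative parts, define

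$$\rho_\pm(\alpha,\beta)=\min\{\rho_p(\alpha,\beta),\ \sigma^\pm(\alpha)+\sigma^\pm(\beta)\}.$$

These are pseudometrics, because $\sigma^\pm$ are nonnegative and 1-Lipschitz. If $\sigma(\alpha)$ and $\sigma(\beta)$ have the same sign, one of $\rho_\pm(\alpha,\beta)$ is zero. Otherwise their sum is at most $|\sigma(\alpha)-\sigma(\beta)|$. Hence $\rho_++\rho_-\le\rho_p$. Finally, each term of the minimum is at least the distance between the gates of $p(\alpha)$ and $p(\beta)$ in $H_\pm$. ∎

For a connected union $H$ of blocks, the *projection* of $p$ on $H$ is the track $g_H\circ p$ with pseudometric $\sum_{B\subseteq H}\rho_B$. It covers every demand in $H$ that $p$ covers.

The operations above let us undo identifications of vertices.

**Lemma 6** *Let $G$ arise from $G'$ by identifying vertices. Let $X\subseteq V(G)$ contain every vertex with several preimages, and let $X'$ be the preimage of $X$. Suppose that distinct vertices of $X'$ are more than $8\eta$ apart in $G'$, where $\eta>0$.*

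*Given an $r$-system $I$ on $G$, move each demand to any preimage of its location, and sample $m$ demands. For every outcome $S$ there is a system $I_S$ on $G'$ with these demands, and with a number of tracks bounded in terms of $r$, $m$ and $|X'|$, such that:*

*(a) a realization of $I_S$ of weighted length $L$ yields a realization of $I$ in which each demand is visited by at least the same colors, and whose weighted length is at most*

$$L+\Lambda(I,y^S)-\Lambda(I_S,y^S)+4r^2\eta|X|;$$

*(b) the loss is at most $2(r+1)\,\mu\,\Lambda(I,y)/(\eta(m+1))$.*

**Proof** Cut every track. Consider a segment with ends $z$ and $z'$. If $d_G(z,z')>\eta$, replace it by the constant track at $z$, of length zero, and reserve a shortest path from $z$ to $z'$. Otherwise restrict its domain to the nodes mapped within distance $\eta$ of $z$. In both cases its image now lies in the ball $U$ of radius $\eta$ around $z$. Shortest paths between vertices of $U$ stay within $2\eta$ of $z$.

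If no vertex of $X$ is within $2\eta$ of $z$, these paths lift to $G'$, and the segment is a track in $G'$.

Otherwise let $o\in X$ be such a vertex. All other vertices of $X$ are more than $8\eta$ from $o$. For each preimage $o_i$ of $o$, take a separate copy $H_i$ of the component of $G'$ containing it. Glue these copies at the vertices $o_i$ to form a graph $H$. For $v\in U$, a shortest path from $o$ to $v$ has length at most $3\eta$ and lifts to a path starting at some $o_i$. Send $v$ to the end of that path in $H_i$.

This map does not increase distances. That is clear for two vertices joined by a shortest path through $o$. Any other shortest path between vertices of $U$ avoids $X$ and lifts to $G'$. The two corresponding vertices $o_i$ are then within $3\eta+2\eta+3\eta$ of each other, so they coincide.

The segment is therefore a track in $H$. Its projections on the $H_i$ are tracks in $G'$, and they retain all of its coverage. These tracks, over all segments, form $I_S$.

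For (a), map the walks back to $G$. Each segment gives a walk between its ends, using its reserved path if it has one, and possibly some closed walks at $o$. For each original track and each $o$ that occurs, one round trip of length at most $4\eta$ attaches all these closed walks. The reserved paths have weighted length at most $\Lambda(I,y^S)-\Lambda(I_S,y^S)$.

For (b), pin $m+1$ samples, obtaining $S'$, and cut a track $p$. Call a pair of consecutive cutting nodes *long* if their images are more than $\eta/(r+1)$ apart. There are at most $(r+1)\lambda(p,y^{S'})/\eta$ long pairs. Call a node *private* if it belongs to only one sample.

Suppose that no private node of a given sample is in a long pair. Each of its nodes in the domain of $p$ is then of one of two kinds. It may be a cutting node for the other samples, in which case it starts a segment. Or it lies in a run of at most $r$ private nodes, in which case its image and the end of its segment are both within $\eta$ of the start of that segment. In both cases its coverage is retained.

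Thus each long pair exposes at most two samples. Summing over tracks and applying (2) gives (b). ∎

## 5 Rounding on Graphs of Bounded Depth

**Definition 6** *A class of graphs is roundable if, for all $r$ and $\varepsilon>0$, there is $k$ such that*

$$\mathrm{opt}(I)\le\Phi(I,y)+\varepsilon\,w(I)$$

*for every $n$, every $y\in R_k(n)$ and every $r$-system $I$ on a graph in the class.*

Blocks can be nested arbitrarily deeply, so we cannot afford to sample at every cut vertex. In the next proof, we pass a sample down to a subproblem only when it has a definite chance of eliminating a color.

**Lemma 7** *If a class $\mathcal B$ is roundable, so is the class of graphs whose blocks belong to $\mathcal B$.*

**Proof** Components can be treated separately, so let $G$ be connected.

A *branch* at $v$ is a connected union $H$ of blocks that meets the rest of $G$ only in $v$ and has no end of a track in $H-v$. Let $I_H$ consist of the projections of the tracks on $H$ and the demands located in $H-v$. Let $\mu_H$ be the total mass of these demands. Branches with $\mu_H=0$ have constant penalties and can be discarded.

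For a set $C$ of colors, let $I_H|C$ keep only the tracks with colors in $C$, and put $\Psi_H(C)=\mathrm{opt}(I_H|C)$. This function is nonincreasing and varies by at most $\mu_H$. If the colors of $C$ visit $v$, the branch can be served at cost $\Psi_H(C)$ by inserting closed walks at $v$.

Sample $m$ demands of $I_H$, and let $C_H$ be the set of colors that cover at least one of them. When the other colors are removed, each color exposes at most one sample. By (2),

$$\mathbb E\,\Phi(I_H|C_H,\,y^S)\le\Phi(I_H,y)+\frac{r\mu_H}{m+1}.\tag{3}$$

A *probe* of $H$ with penalty $\Psi$ is a collection of demands at $v$, one for each $m$-tuple of demands of $I_H$. Its group is the union of their groups, and its penalty is $\Psi$ times the probability of the tuple. The masses are chosen so that their total is the variation of $\Psi$. When the tracks are projected so that $H$ is sent to $v$, the probe contributes at most $\mathbb E\,\Psi(C_H)$ to $\Phi$. A realization in which the colors $C$ visit $v$ pays $\Psi(C)$ for it.

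*Case 1: all ends of tracks are one vertex $o$.* Let $C$ be the set of colors of the tracks. Fix $\gamma,\varepsilon_0\in(0,1)$ and $m$, and put

$$\beta=4r^2\gamma+(1+4r^2)\varepsilon_0,\qquad \varepsilon_1=\varepsilon_0+\frac r{m+1}.$$

Let $k_0\ge(m+1)r+2$ be a level that gives accuracy $\varepsilon_0$ for $mr$-systems on $\mathcal B$. We prove by induction on $b$ that, at level $k_0+bmr$,

$$\mathrm{opt}(I)\le\Phi(I,y)+\beta\,\ell(G)+\Big(b\varepsilon_1+2^{|C|}(1-\gamma/2)^b\Big)\mu.\tag{4}$$

For $b=0$, walks of length zero suffice.

Let $b\ge1$. For each cut vertex $v\ne o$, let $H_v$ be the branch of all blocks that $v$ separates from $o$. Call $v$ *settled* if $C_{H_v}=C$ with probability at least $1-\gamma$. A block $B$ has root $o_B=g_B(o)$. Call $B$ a *top block* if it lies in no $H_v$ with $v$ unsettled.

On each top block $B$, form a system from the projected tracks, the demands located in $B-o_B$, and one probe of $H_v$ for each cut vertex $v$ in $B-o_B$. The probes have the following penalties.

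- If $v$ is unsettled, the penalty is $\Psi_{H_v}$.
- List the settled vertices in order along a closed walk from $o_B$ of length at most $2\ell(B)$. Let $e_v$ be the distance to $v$ from its predecessor, the first predecessor being $o_B$. The penalty of $v$ is $2r^2e_v$ if some color of $C$ is missing, and zero otherwise.

Round each of these systems with accuracy $\varepsilon_0$, and combine the results starting from $o$. If all colors of $C$ visit $o_B$, the closed walks of $B$ can be inserted there. Going through the settled vertices in order, bring each missing color from the predecessor by a round trip. The penalties pay for these trips, and all colors then visit the roots of the next top blocks. At unsettled vertices, insert the realizations that define $\Psi_{H_v}$. Demands at $o$ are visited by every color of $C$. This realizes $I$.

The settled probes of $B$ have total mass at most $4r^2\ell(B)$ and contribute at most $4r^2\gamma\,\ell(B)$ to $\Phi$. These contributions and the rounding errors total at most $\varepsilon_0\mu$ plus $\beta$ times the length of the top blocks.

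Now let $H=H_v$, with $v$ an unsettled vertex of a top block. Then $\mathbb E\,2^{|C_H|}\le2^{|C|}(1-\gamma/2)$. Apply the induction hypothesis to $I_H|C_H$ and $y^S$, and use (3):

$$\mathbb E\,\Psi_H(C_H)\le\Phi(I_H,y)+\beta\,\ell(H)+\Big(\frac r{m+1}+(b-1)\varepsilon_1+2^{|C|}(1-\gamma/2)^b\Big)\mu_H.$$

These branches and the top blocks share no edges or demands. Summing, with Lemma 5, proves (4). Choose $\gamma$ small, then $b$ large, and finally $\varepsilon_0$ small and $m$ large. The error in (4) is then at most $\varepsilon\,w(I)$.

*Case 2: the general case.* Let $G_0$ be the union of the blocks that contain an edge of a path between two ends of tracks. The rest of $G$ consists of branches at vertices of $G_0$. Replace each such branch $H$ by a probe with penalty $\Psi_H$. By Case 1 and (3), this increases $\Phi$ by an arbitrarily small multiple of $w(I)$. After enlarging $r$, we may therefore assume that $G=G_0$.

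Assign each demand to a block containing its location. Sample $m$ demands, for a new $m$, and cut the tracks. A vertex is *forced* for a track $p$ if it lies in every connected subgraph containing the marks of $p$. A block is *active* for $p$ if it contains a forced vertex. In an active block the gate of every mark is forced, since every path from that mark to the block passes through it.

On each block, take the projections of the segments of those tracks for which it is active, and round the resulting system. The blocks in which the two ends of a segment have different gates are all active, and their walks join to form a walk between those ends. So for each track we obtain a walk through all its marks, and hence through all its forced vertices. Its remaining walks are closed and based at forced vertices, so they can be inserted.

It remains to bound the loss. The graph is covered by at most $2r$ chains of blocks, each leading from $p(0)$ to an end of a track. If a block of a chain contains a mark of $p$, then it and all earlier blocks are active. Of two samples covered by $p$ and assigned to the same chain, the one in the earlier or equal block is therefore not exposed by $p$. Hence each track exposes at most $2r$ samples. The loss is at most $2r^2\mu/(m+1)$, which is as small as required. ∎

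**Theorem 8** *Every class $\mathcal G_D$ is roundable.*

**Proof** By Lemma 7 it suffices to treat blocks. On a block with at most one edge, sample $m$ demands and join consecutive marks by shortest paths. One of the at most two vertices is already a mark, so each track exposes at most one sample. The error is at most $r\mu/(m+1)$. This settles $D=0$.

Suppose that $\mathcal G_D$ is roundable, and let $G$ arise from $G'\in\mathcal G_D$ by identifying $u$ and $v$. Write $w=w(I)$. We may assume $\Lambda(I,y)\le r^2w$, since otherwise shortest paths already cost at most $\Phi(I,y)$. Put $\eta=\varepsilon w/(32r^2)$.

If $d_{G'}(u,v)\le8\eta$, contract a shortest path between $u$ and $v$. The result is a minor of $G'$, so it lies in $\mathcal G_D$. Round there with accuracy $\varepsilon/2$. Lifting the walks costs at most $16r^2\eta=\varepsilon w/2$.

Otherwise apply Lemma 6 with $X'=\{u,v\}$. For an $m$ depending only on $r$ and $\varepsilon$, the loss is at most $\varepsilon w/4$. Round $I_S$ on $G'$ with accuracy $\varepsilon/2$, use part (a), and take expectations over $S$. ∎

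Theorem 8 controls a sum of lengths and penalties. We need to control several penalties separately.

**Lemma 9** *For all $D$, $r$ and $\varepsilon>0$ there is $k$ with the following property. Let $I$ be an $r$-system on $G\in\mathcal G_D$ whose demands are divided into at most $r$ families. Let $y\in R_k(n)$ and $w\ge\max\{w(I),\Lambda(I,y)\}$. One can sample a bounded number of demands, and choose a realization $W_S$ for each outcome, so that $W_S$ has weighted length at most $\Lambda(I,y^S)+\varepsilon w$ and*

$$\mathbb E\big(\Pi_a(W_S)-\Pi_a(I,y^S)\big)^+\le\varepsilon w$$

*for each family $a$. Here $\Pi_a$ denotes the total penalty of that family.*

**Proof** Let $\theta=\varepsilon/(3(r+1))$. The treewidth of $G$ is at most $D+1$. So there is a set $X$ of at most $s=(D+2)/\theta$ vertices such that each component of $G-X$ carries mass at most $\theta w$. To find it, repeatedly remove a lowest bag whose subtree still carries mass more than $\theta w$, and discard that subtree.

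Put $\eta=\varepsilon w/(40r^2s)$. While two vertices of $X$ are within distance $8\eta$, contract a shortest path between them. This contracts length at most $8\eta s$, and the components of $G-X$ only shrink. Pack those components into at most $2/\theta+1$ sets, each of mass at most $\theta w$.

Let $G'$ be the disjoint union of the following parts:

- for each set, its vertices and their incident edges, with a separate copy of $X$;
- one copy of $X$ with the edges inside $X$, carrying no demands;
- an isolated copy of each vertex of $X$, carrying the demands located there.

Then $G'\in\mathcal G_D$, and Lemma 6 applies. Choose $m$ so that the loss is at most $\varepsilon w/3$. Undoing the separation and the contractions costs at most $20r^2\eta s=\varepsilon w/2$, apart from the reserved paths.

Fix $S$. To a realization of $I_S$, associate the vector consisting of its weighted length and its family penalties. Let $z$ be the corresponding fractional vector under $y^S$. Take positive numbers $\xi_0,\xi_1,\dots$ with sum 1, and multiply the penalties and masses of family $a$ by $\xi_a/\xi_0$. Theorem 8 gives a realization whose vector $z'$ satisfies $\xi\cdot(z'-z)\le\varepsilon w/3$. By the minimax theorem, some convex combination of realization vectors exceeds $z$ by at most $\varepsilon w/3$ in every coordinate.

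The set of realization vectors is a Minkowski sum over the parts of $G'$, in dimension at most $r+1$. By the Shapley–Folkman lemma, the combination can be written using a single realization in all but $r+1$ parts. In each exceptional part, choose a realization of least weighted length. This does not increase the length. It increases each family penalty by at most $(r+1)\theta w=\varepsilon w/3$, because an isolated vertex has only one realization and every other part has mass at most $\theta w$. Lemma 6 now gives $W_S$. ∎

## 6 Position Weights

We first round a bounded number of consecutive parts of a tour.

**Theorem 10** *For all $\mathcal M$, $J$ and $\varepsilon>0$ there is $k$ with the following property. Let $d\in\mathcal M$, let $0=t_0<t_1<\dots<t_h\le n$ with $h\le J$, and let $\omega_1,\dots,\omega_h\in[1,J]$. Suppose that $y\in R_k(n)$ places city $s_j$ in position $t_j$ with probability one, and put $s_0=0$. Let $\lambda_j$ be the $d$-length of its flow in layers $t_{j-1},\dots,t_j-1$.*

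*Then there are walks $W_j$ from $s_{j-1}$ to $s_j$ such that, for each $j$, at most $(1+\varepsilon)(n-t_j)$ cities are missed by $W_1,\dots,W_j$, and*

$$\sum_j\omega_j\,\ell(W_j)\le(1+\varepsilon)\sum_j\omega_j\lambda_j.$$

**Proof** Put $L=\sum_j\omega_j\lambda_j$ and $u_j=n-t_j$. Let $b_j(i)$ be the probability that city $i$ comes after position $t_j$, and let $b^S_j(i)$ be the same probability under $y^S$. For $y$ and for every $y^S$, equations (1) give

$$\sum_{i\in N}b_j(i)=\sum_{i\in N}b^S_j(i)=u_j.\tag{5}$$

Fix a small $\delta<1/2$ and define

$$Y=\{i\in N:b_h(i)>1-\delta\},\qquad Z=N_0\setminus Y,$$

$$U_j=\{i\in N:b_j(i)\le\delta\},\qquad U'_j=N\setminus(Y\cup U_j).$$

By (5), $|Y|\le2u_j$ and $|U'_j|\le u_j/\delta$.

*The graph.* Pin a city $i\in Z\setminus\{0\}$. With probability at least $\delta$, the whole flow reaches $i$ by position $t_h$. So the flow of $y$ in the first $t_h$ layers crosses every cut between $0$ and $i$ by at least $\delta$. The cut relaxation of the Steiner tree problem has gap at most 2 [14], and a minimum spanning tree costs at most twice a Steiner tree. Hence $\mathrm{mst}(Z)\le4L/\delta$. Likewise $\mathrm{mst}(U_j\cup\{0\})\le8L$.

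If $L=0$, all of $Z$ lies at the depot and only $|Y|\le u_h/(1-\delta)$ cities are missed. So assume $L>0$.

Apply Lemmas 3 and 4 to $Z$ with accuracy $\delta^2$. We get $G$ and $F$ with $\ell(F)\le4\delta L$ and $\bar G=G/F\in\mathcal G_D$. Both $D$ and $\ell(G)/L$ are bounded in terms of $\delta$.

*The system.* Map every node whose city is in $Z$ to its vertex of $\bar G$, and use $(1+\delta)d$ as pseudometric. This is a track. Cut it at the nodes $(s_j,t_j)$, discard the last segment, and give the $j$-th segment color $j$. The weighted length is $(1+\delta)L$. A city of $Z$ in a position at most $t_j$ is covered by a color at most $j$.

For each $j$ create two families of demands. Each demand consists of one city, at its own vertex, and its penalty is its mass if no color at most $j$ is present, and zero otherwise.

- Order $U_j$ along a tour from the depot of length at most $16L$. Give each city a mass equal to twice its distance in $\bar G$ from its predecessor. The total mass is at most $64L$, and the fractional penalty is at most $64\delta L$.
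- Give each city of $U'_j$ mass $L/u_j$. The total is at most $L/\delta$. If $u_j=0$, this family is empty.

We can take $w/L$ bounded in terms of $J$ and $\delta$. Apply Lemma 9 with an accuracy that makes its errors at most $\delta L$.

*The length.* For each $j$, go through $U_j$ in order. Attach each city missed by $W_1,\dots,W_j$ by a round trip from its predecessor, which by then lies on one of these walks. The added length is at most the penalty of the first family. Then lift the walks to $G$. Their expected weighted length is at most

$$(1+\delta)L+\delta L+65J^2\delta L+8J^2\delta L\le(1+75J^2\delta)L.$$

*The counts.* The number of cities of $U'_j$ missed by $W_1,\dots,W_j$ is at most $\sum_{i\in U'_j}b_j^S(i)+\Delta_ju_j$, where $\Delta_j\ge0$ and $\mathbb E\,\Delta_j\le\delta$. Count all of $Y$ as missed. By (5), the total number missed is at most

$$u_j+\sum_{i\in Y}\big(1-b_j^S(i)\big)+\Delta_ju_j.$$

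The last two terms are nonnegative, and their sum has expectation at most $3\delta u_j$. By Markov's inequality, all the required counts hold with probability at least $1-3J\delta/\varepsilon$.

Some outcome therefore satisfies the counts and has weighted length at most $(1+75J^2\delta)L/(1-3J\delta/\varepsilon)$. This is at most $(1+\varepsilon)L$ for small $\delta$. Since $d\le d_G$, the walks in $G$ give walks in the metric that are no longer. ∎

We now join such parts, following the phase construction of Sitters [24].

**Proof of Theorem 1** Let $\varepsilon\le1$ and scale $f$ so that $f(1)=1$. The *class* of a layer $t<n$ is $\lfloor\log_{1+\varepsilon}f(n-t)\rfloor$. Layers of the same class form a *zone*. Put $K=\lceil2/\varepsilon^2\rceil$ and choose $a$ uniformly from $\{0,\dots,K-1\}$. Layers whose classes $e$ have the same value of $\lfloor(e+a)/K\rfloor$ form a *phase*. Let $L(t)$ be the $d$-length of the flow of an optimal $y$ in the layers before $t$.

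Consider a phase with layers $t',\dots,t''-1$. Divide the layers before $t''$ into the initial stretch before $t'$, if it is nonempty, and the zones of the phase. Give each zone the weight of its first layer, and give the initial stretch weight $f(n-t')$. There are at most $K+1$ parts, and their weights differ by a factor at most $(1+\varepsilon)^K$. Pin the positions at which the parts end, rescale the weights, and apply Theorem 10. Do this separately for each phase, always starting from $y$.

Traverse the resulting walks phase by phase, returning to the depot after each. The last phase ends at position $n$, so it misses no city. Charge each move its length times $f(u)$, where $u$ is the number of cities not yet visited. Shortcutting to first visits gives a tour whose cost is at most the total charge.

When a zone with first layer $t$ begins, at most $(1+\varepsilon)(n-t)$ cities are unvisited. The same bound holds with $t=t'$ during the return that precedes a phase and during its initial stretch. Regularity bounds the multiplier in all these cases by $(1+\varepsilon)^\nu f(n-t)$.

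The return preceding a phase has expected length at most $L(t')$. The final return has expected cost equal to the fractional cost of layer $n$. Weights within a zone differ by a factor at most $1+\varepsilon$. Hence

$$OPT\le(1+\varepsilon)^{\nu+2}\Big(LP_k+2\,\mathbb E_a\sum_{t'}f(n-t')L(t')\Big),\tag{6}$$

where $t'$ runs over the first layers of the phases.

Fix a layer $t$ of class $e$, and let $j=(e+a)\bmod K$. The first layers of the later phases have weights at most $(1+\varepsilon)^{e-j-iK}$, for $i=0,1,\dots$. Since $j$ is uniform, the expected coefficient of the length of layer $t$ in the sum in (6) is at most

$$\frac{(1+\varepsilon)^e}{K}\sum_{i\ge0}(1+\varepsilon)^{-i}\le\varepsilon f(n-t).$$

Thus $OPT\le(1+\varepsilon)^{\nu+2}(1+2\varepsilon)LP_k$. Rescaling $\varepsilon$ completes the proof. ∎

## 7 Approximation Scheme

Theorem 1 estimates $OPT$ from the distance matrix alone. A tour can be found as well.

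**Corollary 11** *Fix $\mathcal M$, $\nu$ and $\varepsilon>0$. For rational $d\in\mathcal M$ and rational $\nu$-regular $f$, a tour of cost at most $(1+\varepsilon)OPT$ can be computed in polynomial time. In the planar case the planar graph is part of the input.*

**Proof** Solve the linear program. For every $a$ and every phase, enumerate the polynomially many placements of the boundary positions that have positive probability. If we can compute walks as in Theorem 10 for each of them, then choosing the best placement in each phase, with its return included, attains the bound (6) for the best $a$.

Compute $Z$ as in that proof, and then $G$ and $F$ from Lemma 3, so that $G/F$ has bounded treewidth. In the planar case this takes polynomial time. In the doubling case the time is polynomial in $n$ and the ratio of the largest to the smallest positive distance in $Z$. To bound that ratio, first move every city to a net of spacing $\varepsilon L/(J^2n)$. This changes the weighted lengths of the flow and of shortcut walks by $O(\varepsilon L)$, while $\mathrm{mst}(Z)=O(L/\delta)$.

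The proof of Theorem 10 produces walks in $G$ that meet the counts even when $Y$ is regarded as missed. Their images in $G/F$ do so too. A cheapest such family in $G/F$ can be found by the usual dynamic program over a tree decomposition. Each walk is a connected multiset of edges, with multiplicities at most two and prescribed degree parities. A state records, for each of the at most $J$ walks, the vertices used, the parities and the connectivity pattern on a bag, together with a counter between $0$ and $n$. There are polynomially many states. Lifting the result to $G$ adds at most $2J^2\ell(F)=O(\varepsilon L)$. Rescale $\varepsilon$. ∎

The level $k$ given by our proof is far too large for computation, and we make no claim that the particular cuts of [1] attain the same guarantee. The proof also needs symmetric distances and regular weights. It would be useful to know how small a gap the first few levels already guarantee for the Euclidean TDP.

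## Appendix

### Proof of Lemma 3

**Planar metrics.** By [16], an edge-weighted planar graph has a subgraph of length $O(\varepsilon^{-4})\,\mathrm{mst}(Z)$ that preserves the distances in $Z$ within $1+\varepsilon$. By [17], for every integer $a$, a planar graph has an edge set of at most $1/a$ of its length whose contraction leaves treewidth $O(a)$. Both constructions take polynomial time. Apply the first, and then the second with $a$ large.

**Doubling metrics.** We adapt the net-respecting edges and the removal of dense balls from [4]. The set $Z$ has doubling dimension at most twice that of the whole metric; call this bound $\kappa$. Merge coincident points, scale so that all distances exceed 1, and let $\varepsilon\le1$. Below, $c$ and $c_1$ depend only on $\kappa$ and $\varepsilon$.

Let $Z_0=Z$, and let $Z_i$ be a maximal subset of $Z_{i-1}$ whose points are more than $2^i$ apart. An edge, of length equal to the distance between its ends, is *tame* if for some $i$ both ends are in $Z_i$ and its length is at most $6\cdot2^i/\varepsilon$. A ball of radius $4R$ contains at most $c$ ends of tame edges longer than $R/4$, since those ends are more than $\varepsilon R/24$ apart.

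Every edge $uv$ can be replaced by a tame walk of length at most $(1+8\varepsilon)d(u,v)$. If $\varepsilon d(u,v)<1$, the edge itself is tame. Otherwise take the largest $i$ with $2^i\le\varepsilon d(u,v)$. Move from each of $u$ and $v$ through nearest points of $Z_1,\dots,Z_i$, and join the two points reached.

By [6], $Z$ has a $(1+\varepsilon)$-spanner whose length is at most a constant times $\mathrm{mst}(Z)$. Replacing its edges in this way gives a simple tame graph $G_1$, of stretch $1+O(\varepsilon)$ and length $O(\mathrm{mst}(Z))$.

For a graph on points of $Z$, let $E(z,R)$ be the set of its edges with both ends in the ball $B(z,R)$. Call the graph *$K$-sparse* if $\ell(E(z,R))\le KR$ for all $z$ and all integer powers $R$ of two.

*Separators.* Suppose that a tame graph has $\ell(E(z,4R))\le K'R$. Choose $\sigma$ uniformly from $[R,2R]$. The expected number of edges of length at most $R$ that leave $B(z,\sigma)$ is at most $K'$. So for some $\sigma$, the vertices of $B(z,\sigma)$ incident with leaving edges form a set $X(z,R)$ of size at most $K'+c$.

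*Sparse tame graphs have bounded treewidth.* By [22], a graph of treewidth at least $h$ has a haven. This assigns to each set $X$ of at most $h$ vertices a component $\beta(X)$ of the graph minus $X$, with $\beta(X')\subseteq\beta(X)$ whenever $X\subseteq X'$. Suppose that a $K$-sparse tame graph has one with $h=(4^\kappa+1)(4K+c)$.

Call $(z,R)$ *chosen* if $\beta(X(z,R))$ lies in the corresponding ball $B(z,\sigma)$. Pairs with large $R$ are chosen. Given a chosen pair, cover $B(z,2R)$ by at most $4^\kappa$ balls $B(z',R/2)$. Let $X$ be the union of $X(z,R)$ and the sets $X(z',R/2)$. Then $\beta(X)$ meets one of these balls, and the corresponding pair $(z',R/2)$ is chosen. Repeating, we reach a chosen ball consisting of a single point $z$. Then $\beta(X(z,R)\cup\{z\})$ is empty, a contradiction.

*Decomposition.* Start with $G_1$ and a large constant $K$. Vertices will be copies of points, with at most one copy of each point in the current graph. While that graph is not $K$-sparse, take a violating pair $(z,R)$ with $R$ least.

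Cover $B(z,4R)$ by $16^\kappa$ balls of radius $R/4$. An edge of $E(z,4R)$ of length at most $R/4$ lies in one of the concentric balls of radius $R/2$, and there are at most $c^2$ longer edges. By the choice of $R$, it follows that $\ell(E(z,4R))\le c_1KR$.

Take $\sigma$ and $X=X(z,R)$ as above, so that $|X|\le c_1K+c$. The *piece* $E(z,\sigma)$ has length more than $KR$. It is $c_1K$-sparse: below scale $R$ by minimality, and from scale $R$ on by its total length.

Covering $X$ by balls of radius $\theta R$, with $\theta\le1$, shows that

$$\mathrm{mst}(X)\le2\theta R\,|X|+4R\,(4/\theta)^\kappa.$$

Given $\eta\le1/2$, choose $\theta$ small and then $K$ large. Then $X$ is contained in a connected tame graph $Q$ of length at most $\eta KR$. Remove the piece and the vertices of the ball outside $X$. Add $Q$, using current vertices and edges where they exist and new copies elsewhere. If $X$ is empty, add nothing.

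Each step lowers the current length by at least $(1-\eta)KR$. So the process stops, after a number of steps polynomial in $\ell(G_1)$. The final graph is the last piece. Let $G$ be the union of all the graphs encountered, and let $F$ be the union of the graphs $Q$. Then $G\supseteq G_1$, $d\le d_G$, and $\ell(F)\le2\eta\,\ell(G_1)$.

Each piece meets the union of the later pieces only in its set $X$, and its graph $Q$ connects $X$ within that union. After contraction, the piece is therefore attached at one vertex, with $X$ identified to that vertex. Identifying a set to one vertex raises treewidth by at most one. Backward induction over the pieces shows that $G/F$ has bounded treewidth. Take $\eta$ small and rescale $\varepsilon$. ∎

### Proof of Lemma 4

We use two rounds of contraction, each of arbitrarily small relative length. The random choice of residues is in the spirit of [10].

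**From treewidth to pathwidth.** In a rooted tree decomposition, the *adhesion* of a node is the intersection of its bag with that of its parent. Its *torso* is the graph on its bag with its own adhesion and those of its children made into cliques. We use the following result of Bojańczyk and Pilipczuk [5], in the form given in [13, Sections 1.2 and 5].

*Every connected graph of treewidth at most $M$ has a tree decomposition whose torsos have pathwidth at most $c$, together with a path for each node and each pair of vertices in its adhesion, joining that pair, such that each edge lies on at most $c$ of these paths. Here $c$ depends only on $M$.*

Select the nodes whose depth has a uniformly random residue modulo $a$, and contract their paths. The expected length contracted is at most $c\,\ell(G)/a$. Every selected adhesion becomes a single vertex. So each block of the result is a minor of the union of the torsos of a subtree with at most $a$ levels.

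Such a union has pathwidth at most $a(c+1)$. Indeed, the adhesion of a child is a clique in the torso of its parent, so it lies in one bag of that torso's path decomposition. Insert there the decomposition for the child's subtree, with this bag added to all its bags.

**From pathwidth to small bonds.** A *bond* is a minimal nonempty edge cut. Consider a block of bounded pathwidth. Order its edges so that each initial segment shares at most $h$ vertices with the remaining edges, where $h$ is bounded.

The *span* of a nonzero element of the binary cycle space is the interval from its first edge to its last. As in [12], choose a basis of least total span. Its elements have distinct first edges and distinct last edges, since otherwise adding one to another would shorten a span.

At most $h$ spans cross any gap in the order. Otherwise, some nonempty sum of the crossing elements would have even degrees on each side of the gap. Its left part would be a sum of basis elements ending before the gap, and its right part a sum of elements starting after it. This contradicts independence. Hence each edge lies in at most $h+1$ spans.

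Call a minimal dependent set of columns of a binary matrix a *circuit*. We claim the following. Suppose that the rows are supported on intervals, with each column in at most $s$ intervals. Then one can delete rows at random, each with probability at most $1/a$, so that all circuits of the remaining matrix have size at most $(as+1)^s$.

This is clear for $s=0$. For $s>0$, let $e_1$ be the first column in some interval. Let $e_{i+1}$ be the first such column beyond all intervals containing $e_i$. Call a row *primary* if its interval contains some $e_i$; it then contains only one. Each column lies in at most $s-1$ of the other intervals, so we apply induction to those rows. We also delete the primary rows through every $a$-th column $e_i$, with a random offset.

The remaining matrix splits into independent ranges of columns, each meeting at most $as$ primary rows. A circuit lies in one range. It is a disjoint union of circuits of the remaining nonprimary rows. Their column sums on the primary rows form a minimal dependent family in dimension at most $as$, so there are at most $as+1$ of them. This proves the claim.

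Apply the claim to the matrix whose rows are the basis elements. Its circuits are the bonds. Contract all edges of the deleted basis elements, of expected length at most $(h+1)/a$ times that of the block. The bonds of the result are the original bonds that avoid these edges. The deleted rows vanish on such bonds, so they are circuits of the remaining matrix and have bounded size.

**From small bonds to bounded depth.** A theorem of Seymour (see [9] and [8]) states that contracting a largest circuit of a connected matroid leaves only smaller circuits. For the bond matroid of a block, this says that deleting a largest bond leaves a graph whose bonds are all smaller. A graph whose bonds have at most one edge is in $\mathcal G_0$. By induction and Lemma 2, a graph whose bonds have at most $b$ edges is in $\mathcal G_{b^2}$.

Choosing $a$ large in each of the two rounds completes the proof. ∎
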